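# Cell Shape and the Curse of Dimensionality in Finite Abstractions of Smooth Chaotic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite abstractions are usually built from boxes, polytopes or other cells with a short description. We determine what this restriction costs, in the rate-distortion framework of Delimpaltadakis and Gleizer. Consider a $C^\infty$ system on a compact domain in $\mathbb R^n$, with an absolutely continuous initial distribution whose typical orbits are Lyapunov regular, with exponents $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1>0$. Let $h$ be the exponential growth rate, in the horizon, of the minimal abstraction size, in the limit of small distortion. For unrestricted cells, $h$ is the sum of the positive exponents. We prove that $h=\sum_i\max\{\lambda_i,\lambda_1/2\}$ for convex cells and $h=n\lambda_1$ for boxes. In these two formulas the upper bounds need no further assumption. The lower bounds hold under explicit nondegeneracy conditions, and after almost every small quadratic change of coordinates. More generally, for any fixed semialgebraic family of cells with $P$ real parameters, we prove $h\ge\lambda_1(n/K-2(P+n)^{1/K})$ after almost every small polynomial change of coordinates of degree $K\ge2$. An example attains the leading term. Thus, in generic coordinates, one unstable direction forces a rate proportional to $n$ on every semialgebraic cell representation with polynomially many parameters.

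## I. Introduction

A finite abstraction replaces a dynamical system by a graph whose vertices are cells of the state space and whose paths account for all trajectories [2]. Its usefulness depends on how many cells a given accuracy requires. Delimpaltadakis and Gleizer [1] formulated this question as a rate-distortion problem and proved a lower bound on the number of cells. They found uniform grids to be about two orders of magnitude away from their bound on a nonlinear example, and posed the general problem of constructing minimal abstractions.

The bound of [1] allows arbitrary measurable cells, whereas an algorithm must store its cells and compute with them. A gap between a coding bound and a practical abstraction can therefore have two causes. The cells may be badly placed, which optimization can repair. Or no arrangement of cells of the available shape may come close to the bound. We show that, for smooth chaotic systems in generic coordinates, the second cause produces a gap that is exponential in the horizon, and we compute it.

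### Contributions

We keep the abstractions and the distortion of [1]. We consider $C^\infty$ systems with an absolutely continuous initial distribution and almost surely regular orbits, with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1>0$. For long horizons $l$ and small distortion, the minimal size is approximately $e^{hl}$. Theorem IV.2 gives the rate $h$:

| Cells | Rate $h$ | If $\lambda_2\le0$ |
|---|---|---|
| measurable | $\sum_i\max\{\lambda_i,0\}$ | $\lambda_1$ |
| convex | $\sum_i\max\{\lambda_i,\lambda_1/2\}$ | $(n+1)\lambda_1/2$ |
| boxes | $n\lambda_1$ | $n\lambda_1$ |

The lower bounds in the last two rows hold under explicit nondegeneracy conditions, and in almost all coordinates. The first row is a benchmark, of the form expected from Pesin's formula.

The second row says that convexity makes every direction cost at least half of the top exponent, however strongly that direction contracts. We attain this rate with a decision tree of affine tests. The third row says that adaptive partitions into boxes have no better rate than a uniform grid.

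Theorem IV.3 shows that richer cells do not remove the obstruction. It applies to any fixed semialgebraic family, such as polynomial zonotopes or polynomial level sets of a given size, and depends only on the number of parameters per cell. With $O(n^{K-1})$ parameters, the rate in generic coordinates is at least $(1-o(1))n\lambda_1/K$ as $n\to\infty$. The constant $1/K$ cannot be improved.

### Related work

The closest work is [1]. Its bound holds at every finite horizon, but it does not force the size to grow with the horizon (Remark 1). Partitions have been improved through aspect ratios [3], multiple resolutions [4], gradient-based placement of grid lines [5] and non-uniform covers [6]. Exponential growth for memory-based abstractions of chaotic systems appears in [7]. Dimension-dependent limits for the different problem of sampling-based reachability appear in [8]. We know of no earlier formula for the optimal growth rate of convex abstractions, and no lower bound of the kind in Theorem IV.3.

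The sum of positive exponents governs the counting of orbits in the work of Pesin [9] and Katok [10]. Burguet [11] treats Lebesgue-typical points of $C^\infty$ systems, and exponentially small dynamical balls are studied in [12]. These counts place no restriction on the shape of the sets.

Our converses use the reparametrization method of Yomdin and Gromov [13], [14]; Lemma VII.3 is their argument, adapted to a time-averaged distance. The counting step for Theorem IV.3 follows the prevalence method of [18]. Our convex construction uses piecewise-affine hybridization [16] and the standard device of randomly shifted grids. The square-root scale behind $\lambda_1/2$ is familiar from the approximation of curved bodies by polytopes [17].

## II. Preliminaries

### A. Notation and Lyapunov regularity

We write $\mathrm{vol}$ for Lebesgue measure, $s_1(A)\ge\dots\ge s_n(A)$ for singular values, and $I=(0,1)^n$. For a map $g$ on $I$, let $\|g\|_q=\max_{1\le k\le q}\sup\|D^kg\|$. A *$K$-jet* is a polynomial map $J:\mathbb R^n\to\mathbb R^n$ of degree at most $K$ with $J(0)=0$, and $J_1$ is its linear part. The $K$-jet of a map at a point is its Taylor polynomial without the constant term. For a map $f$ we write $x_t=f^t(x)$.

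**Definition II.1 (Regular point).** Let $\lambda_1\ge\dots\ge\lambda_n$ be real and $\Lambda=\mathrm{diag}(e^{\lambda_1},\dots,e^{\lambda_n})$. A point $x$ is *regular* with these exponents if there are invertible matrices $\Phi_t$, called a *frame*, such that
$$Df^t(x)=\Phi_t\Lambda^t\Phi_0^{-1},\qquad \|\Phi_t^{\pm1}\|\le e^{o(t)}.\tag{1}$$

This is the conclusion of Oseledets' theorem: the columns of $\Phi_t$ are $e^{-\lambda_it}Df^t(x)v_i$, for a basis $(v_i)$ adapted to the Oseledets filtration. It holds almost everywhere for an ergodic invariant measure with $\log|\det Df|$ integrable. For diffeomorphisms it extends to the stable manifolds of typical points [19]. Their union has positive volume when the measure is a hyperbolic SRB measure [20].

### B. Semialgebraic families

A *$P$-parameter family* consists of the sets $Z_a=\{x:(a,x)\in\mathcal Z\}$, $a\in\mathbb R^P$, for one semialgebraic set $\mathcal Z$. We use the following standard facts [22]. Semialgebraic images and closures do not increase dimension. Derivatives of semialgebraic maps are semialgebraic. The number of connected components is uniformly bounded within a family.

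**Theorem II.2 (Algebraic lemma [13], [14]; for families, [15, Cor. 5.2]).** *Let $(Z_a)$ be a semialgebraic family of subsets of a bounded set, each of dimension at most $n$, and let $q\ge1$. There is $c$ such that each $Z_a$ is the union of the images of at most $c$ maps $\sigma:I\to Z_a$ of class $C^q$ with $\|\sigma\|_q\le1$. The maps can be chosen jointly semialgebraic in $a$ and their argument.*

In particular, a bounded semialgebraic set of dimension $p$ is covered by $O(\delta^{-p})$ balls of radius $\delta\le1$.

## III. Abstractions with cells of a given shape

### A. Finite abstractions and their distortion

**Assumption 1 (The system).** The set $\mathcal X\subset\mathbb R^n$ is compact, with boundary of volume zero. The map $f$ is $C^\infty$ near $\mathcal X$, and $f(\mathcal X)\subseteq\mathcal X$. The law $\mu$ of the initial condition $\xi_0\in\mathcal X$ has a density.

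After a cutoff, we regard $f$ as a compactly supported smooth map of $\mathbb R^n$.

**Assumption 2 (Chaos).** There are real numbers $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_1>0$, such that $\mu$-almost every point is regular with these exponents.

An *abstraction* $A$ is a finite measurable partition $\mathcal Y$ of $\mathcal X$, together with a transition relation containing all pairs $(Y,Y')$ with $f(Y)\cap Y'\ne\emptyset$. Our constructions use exactly these pairs.

Let $\xi=(\xi_0,\dots,\xi_{l-1})$ be the trajectory of $\xi_0$. Let $\Omega_A$ be the union of the sets $Y_0\times\dots\times Y_{l-1}$ over all paths of $A$ with $\xi_0\in Y_0$. The distortion of [1] is
$$d(\xi,\Omega_A)=\sup_{\xi'\in\Omega_A}\frac1l\|\xi-\xi'\|^2.$$

### B. Cell classes and their rates

Let $\mathcal C$ be a class of subsets of $\mathbb R^n$. A *$\mathcal C$-abstraction* is one in which each cell $Y$ equals $\mathcal X\cap Z_Y$, up to a set of volume zero, for some $Z_Y\in\mathcal C$. We write $\mathrm{all}$, $\mathrm{cvx}$ and $\mathrm{box}$ for the measurable sets, the convex sets and the axis-parallel boxes.

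**Definition III.1 (Rate of a class).** Let $R_{\mathcal C}(D,l)$ be the infimum of $\log|\mathcal Y|$ over $\mathcal C$-abstractions with $\mathbb E\,d(\xi,\Omega_A)\le D$ at horizon $l$. Define
$$h(\mathcal C)=\lim_{D\downarrow0}\ \liminf_{l\to\infty}\frac1lR_{\mathcal C}(D,l).$$

**Remark 1 (The bound of [1]).** That bound depends on the dynamics through ratios $e^{h}/c$. Here $h$ is a Shannon or Rényi entropy on the trajectory manifold $\mathcal B$, and $c$ is the least constant with $\mathcal H^n(\mathcal B\cap B(z,\delta))\le c\delta^n$ for all balls. Since $e^h\le\mathcal H^n(\mathcal B)\le c(\sqrt l\,\mathrm{diam}\,\mathcal X)^n$, the resulting lower bound on distortion is at most $C_n(\mathrm{diam}\,\mathcal X)^2e^{-2R/n}$ for every $l$. It therefore gives only $h(\mathcal C)\ge0$.

Shapes depend on coordinates. Let $\Psi$ be a polynomial map of degree at most $K$, close enough to the identity to be a diffeomorphism on an open ball containing $\mathcal X$. The system $f_\Psi=\Psi\circ f\circ\Psi^{-1}$ on $\Psi(\mathcal X)$, with initial law $\Psi_*\mu$, satisfies both assumptions. It has the same exponents, with frames $D\Psi(x_t)\Phi_t$. A statement holds *in almost all coordinates of degree $K$* if it holds for $f_\Psi$ for Lebesgue-almost every such coefficient vector.

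## IV. Fundamental limits imposed by cell shape

### A. Exact rates for convex cells and boxes

For a regular point $x$ with a frame, define the row vectors and the slow subspace
$$\alpha_t=e^{-\lambda_1t}e_1^{\mathsf T}\Phi_t^{-1},\qquad E_x=\mathrm{span}\{\Phi_0e_i:\lambda_i<\lambda_1/2\}.$$
For $v,w\in E_x$, let
$$Q_x(v,w)=\sum_{t\ge0}\alpha_{t+1}D^2f(x_t)\big[Df^t(x)v,\,Df^t(x)w\big].\tag{2}$$
By (1), the series converges geometrically.

**Definition IV.1.** A regular point is *curved* if, for some frame, $Q_x$ is nondegenerate on $E_x$; this includes the case $E_x=\{0\}$. It is *oblique* if, for some frame, all entries of $\alpha_0$ are nonzero.

When $\lambda_2<0$, the vector $\alpha_0$ is normal to the stable manifold, and $Q_x$ is proportional to its second fundamental form. Put
$$H(\theta)=\sum_{i=1}^n\max\{\lambda_i,\theta\lambda_1\}.$$

**Theorem IV.2 (Exact rates).** *Let Assumptions 1 and 2 hold.*

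1. *For every $D>0$, the quantity $\limsup_l R_{\mathcal C}(D,l)/l$ is at most $H(0)$ for $\mathcal C=\mathrm{all}$, at most $H(1/2)$ for $\mathcal C=\mathrm{cvx}$, and at most $H(1)=n\lambda_1$ for $\mathcal C=\mathrm{box}$. The convex cells can be taken to be the leaves of a tree of affine tests of depth $O(l^3)$. The boxes can be taken to form a uniform grid.*
2. *We have $h(\mathrm{all})=H(0)$. If the curved points do not form a $\mu$-null set, then $h(\mathrm{cvx})=H(1/2)$. If the oblique points do not form a $\mu$-null set, then $h(\mathrm{box})=n\lambda_1$.*
3. *For every $K\ge2$, all three equalities hold in almost all coordinates of degree $K$.*

### B. A limit for all semialgebraic cell representations

**Theorem IV.3 (Curse of dimensionality).** *Let Assumptions 1 and 2 hold. Let $\mathcal C$ be a $P$-parameter family of subsets of $\mathbb R^n$, let $K\ge2$, and put*
$$\theta_j=\frac1K-\frac{P+n}{\binom{j+K-1}{K}}.$$
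*Then, in almost all coordinates of degree $K$,*
$$h(\mathcal C)\ \ge\ \sum_{j=1}^n\max\{0,\lambda_{n+1-j},\theta_j\lambda_1\}\ \ge\ \lambda_1\Big(\frac nK-2(P+n)^{1/K}\Big).\tag{3}$$

The family is fixed as $l\to\infty$, but the number and degrees of its defining polynomials are arbitrary. There are countably many families defined over $\mathbb Q$, so one null set of coordinates serves for all of them.

### C. Interpretation

Suppose that $\lambda_2<0$. An accurate cell must lie within distance about $e^{-\lambda_1l}$ of a stable manifold. An unrestricted cell can follow that manifold for a long distance. A convex cell leaves the neighborhood of a curved manifold after a distance of about $e^{-\lambda_1l/2}$, and a misaligned box leaves it after about $e^{-\lambda_1l}$. Theorem IV.3 expresses that a family with few parameters cannot match the $K$th derivatives of a generic manifold in many directions at once.

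Taking $K=\lceil\log_2(P+n)\rceil$ in (3), for $P+n\ge3$, gives
$$h(\mathcal C)\ge\lambda_1\Big(\frac{n}{\lceil\log_2(P+n)\rceil}-4\Big).$$
Keeping $h(\mathcal C)/\lambda_1$ bounded as $n$ grows, in generic coordinates of every degree, thus requires exponentially many parameters per cell.

**Remark 2 (Overlapping enclosures).** The lower bounds use only that each cell $Y$ is contained, up to a null set, in some $Z_Y\in\mathcal C$, and that $\sum_Y\mathrm{vol}(Z_Y\cap\mathcal X)$ is bounded independently of $l$. They therefore also apply to shapes that do not tile, such as ellipsoids with bounded overlap.

## V. Examples

### A. The Hénon map

Let $f(z_1,z_2)=(1-az_1^2+z_2,\ bz_1)$, with $a\ne0$ and $0<|b|\le1$, and let $\mathcal X$ be as in Assumption 1. Suppose that $W\subseteq\mathcal X$ is a forward-invariant set of positive area, consisting of regular points with exponents $\lambda_1>0$ and $\lambda_2=\log|b|-\lambda_1$. Such sets exist for the parameters of Benedicks and Young [21], by the facts in Section II-A. For $\mu$ uniform on $W$, we claim that, in the original coordinates,
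$$h(\mathrm{all})=\lambda_1,\qquad h(\mathrm{cvx})=\tfrac32\lambda_1,\qquad h(\mathrm{box})=2\lambda_1.$$

Let $v$ span $E_z$. Then $v'=Df(z)v=(v_2-2az_1v_1,\ bv_1)$ spans the kernel of $\alpha_1$. Using the shifted frame at $f(z)$, formula (2) gives
$$Q_z(v,v)=-2av_1^2\,\alpha_1e_1+e^{-\lambda_1}Q_{f(z)}(v',v').$$
If $v_1\ne0$, then $v'$ is not horizontal, so $\alpha_1e_1\ne0$. Hence $z$ or $f(z)$ is curved. If $v_1=0$, then $v_1'\ne0$. In all cases one of $z,f(z),f^2(z)$ is curved.

Similarly, a vertical $v$ has a horizontal image, and a horizontal $v$ has an image parallel to neither axis unless $z_1=0$. So, for almost every $z\in W$, one of $z,f(z),f^2(z)$ is oblique. Since $f$ is a diffeomorphism, neither the curved nor the oblique points of $W$ form a null set. Theorem IV.2 proves the claim.

### B. One chaotic direction, and tightness of Theorem IV.3

Let $f(z)=(4z_1(1-z_1),z_2/2,\dots,z_n/2)$ on $[0,1]^n$, with $\mu$ uniform. Then $\lambda_1=\log2$, and the other exponents equal $-\log2$.

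Fix $K\ge2$. Let $\mathcal C_K$ consist of the intersections of a half-open cube with a set $\{0\le p<1\}$, where $p$ is a polynomial of degree at most $K-1$. This family has $O(n^{K-1})$ parameters. We show that, in any coordinates $\Psi$,
$$h(\mathcal C_K)\le\lambda_1\Big(1+\frac{n-1}K\Big).\tag{4}$$

Fix $\gamma>0$, and put $\delta=2^{-l}e^{-\gamma l}$ and $w=\delta^{1/K}$. Take a grid of side $w$. On each cube meeting $\Psi(\mathcal X)$, approximate the first component of $\Psi^{-1}$ within $O(\delta)$ by its Taylor polynomial of degree $K-1$. Slice the cube along level sets of this polynomial at spacing $\delta$. This gives $O(w^{1-n}/\delta)$ cells, each of diameter $O(w)$ and of width $O(\delta)$ in $z_1$.

Along an abstract trajectory, the errors in $z_2,\dots,z_n$ remain $O(w)$ by contraction. The coordinate $z_1$ follows the logistic map with jumps $O(\delta)$. For almost every initial point, variation of constants bounds its error $\epsilon_t$ by
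$$\epsilon_t\le e^{o(l)}\Big(2^t\delta+\sum_{j<t}2^{t-j}\epsilon_j^2\Big).$$
Induction gives $\epsilon_t\le2^t\delta e^{\gamma l/3}$ for all $t\le l$, once $l$ is large. The expected distortion tends to zero by bounded convergence, and letting $\gamma\downarrow0$ proves (4).

Combining (3) and (4), for fixed $K$ and in almost all coordinates of degree $K$,
$$h(\mathcal C_K)=\lambda_1\big(n/K+O(n^{1-1/K})\big),\qquad\text{whereas}\quad h(\mathrm{all})=\lambda_1.$$

In the original coordinates, boxes with sides $\delta,1/l,\dots,1/l$ achieve the rate $\lambda_1$. Some nondegeneracy or genericity assumption is therefore necessary in both theorems.

## VI. Conclusion and Future Research

For smooth chaotic systems in generic coordinates, we have found the exact growth rates of minimal convex and box abstractions, and a lower bound for every semialgebraic cell representation. Stable directions add nothing to the rate of an unrestricted abstraction. With polynomially many parameters per cell, they make the rate proportional to the full dimension.

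The results concern exponential rates, with the horizon sent to infinity before the distortion is sent to zero. We have not determined the exact rate of a general semialgebraic family, or the full dependence on $D$. These questions, and the extension to systems with inputs, are left for future work.

## VII. Technical Results and Proofs

Throughout, $l$ is sufficiently large, and $c,C$ denote positive constants independent of $l$.

### A. Constructions

In this subsection $|\cdot|$ is the maximum norm, with its operator norm, and $\Gamma$ is a Lipschitz constant of $Df$. Fix $\varepsilon>0$ and put
$$M=e^{\varepsilon l},\qquad r=M^{-3},\qquad\tau=r/l^2.$$
Let $G_l$ be the set of $x\in\mathcal X$ for which the identity in (1) holds for all $t\le l$, with matrices satisfying $\|\Phi_t^{\pm1}\|\le M$. This set is compact, and $\mu(G_l)\to1$. For $x\in G_l$,
$$\|Df^j(x_t)\|\le M^2e^{\lambda_1j}\qquad(t+j\le l).\tag{5}$$

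Let $\beta=\theta\lambda_1$, with $\theta\in\{0,\frac12,1\}$. For a sequence $u$, define
$$[u]_k=\max_{0\le j\le k}e^{\beta(k-j)}|u_j|,\qquad d_k(y,y')=\big[(f^j(y)-f^j(y'))_j\big]_k.$$
The metrics $d_k$ increase with $k$, and $d_{k-1}(f(y),f(y'))\le d_k(y,y')$. For $0\le t\le l$, define
$$\mathcal T(x,t)=\{y\in\mathcal X:d_{l-t}(y,x_t)\le5lr\}.$$

The first lemma controls all paths of an abstraction, including spurious ones.

**Lemma VII.1.** *Let $G'\subseteq G_l$ be such that every point of $G_l$ is within $d_l$-distance $r$ of a point of $G'$. Suppose that, for all $x\in G'$ and $t\le l$, every cell meeting $\mathcal T(x,t)$ has $d_{l-t}$-diameter at most $2r$. Then the expected distortion tends to zero as $l\to\infty$.*

*Proof.* Let $\xi_0\in G_l$, choose $x\in G'$ within distance $r$, and consider any path with $\xi_0\in Y_0$. We claim that every point of $Y_t$ is within $d_{l-t}$-distance $(2t+3)r$ of $x_t$.

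This holds for $t=0$. If it holds for $t$, choose $y\in Y_t$ with $f(y)\in Y_{t+1}$. Then $d_{l-t-1}(f(y),x_{t+1})\le(2t+3)r\le5lr$. So $Y_{t+1}$ meets $\mathcal T(x,t+1)$, and the diameter bound gives the claim for $t+1$.

The true trajectory also follows such a path. Hence the expected distortion is at most $n(10lr)^2+C\mu(\mathcal X\setminus G_l)$, which tends to zero. ∎

Call $(u_0,\dots,u_k)$ a *$k$-chain* if $|u_{j+1}-f(u_j)|\le\Gamma r^2e^{-2\beta(k-j)}$ for $j<k$. True orbits are chains. When $x$ and $t$ are fixed, write $\mathbf x=(x_{t+j})_j$ and $Lv=(Df^j(x_t)v)_j$.

**Lemma VII.2.** *Let $\beta\ge\lambda_1/2$, $x\in G_l$ and $t+k\le l$. Suppose that either some $k$-chain $u$ starting at $y$ has $[u-\mathbf x]_k\le8lr$, or $[L(y-x_t)]_k\le9lr$. Then every $k$-chain $u'$ starting at $y$ satisfies*
$$[u'-\mathbf x-L(y-x_t)]_k\le\tau.$$

*Proof.* Suppose that a chain starting at $y$ satisfies $|u_i-x_{t+i}|\le10lr\,e^{-\beta(k-i)}$ for all $i<j$. Taylor's formula, variation of constants and (5) give
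$$\begin{aligned}|u_j-x_{t+j}-Df^j(x_t)(y-x_t)|&\le\sum_{i<j}M^2e^{\lambda_1(j-1-i)}\,2\Gamma(10lr)^2e^{-2\beta(k-i)}\\&\le200\,\Gamma l^3M^2r^2e^{-2\beta(k-j)}\ \le\ \tau e^{-\beta(k-j)}.\end{aligned}$$
Here we used $\lambda_1\le2\beta$ and $M^2r=1/M$.

Applied to $u$, this estimate shows that the first hypothesis implies the second. Under the second hypothesis, it applies to $u'$ by induction on $j$, since $9lr+\tau\le10lr$. ∎

In particular, when $\beta\ge\lambda_1/2$, every $y\in\mathcal T(x,t)$ satisfies
$$[L(y-x_t)]_{l-t}\le6lr.\tag{6}$$

**Proof of Theorem IV.2, part 1.** For each class we satisfy Lemma VII.1 with at most $l^Ce^{l(H(\theta)+5n\varepsilon)}$ cells. Since $\varepsilon$ is arbitrary, this suffices.

***Boxes*** ($\theta=1$). Take $G'=G_l$ and a uniform grid of side $rM^{-2}e^{-\lambda_1l}$. Let $y',y''$ belong to a cell meeting $\mathcal T(x,t)$. By (5), $[L(y'-y'')]_{l-t}\le r$. By (6), Lemma VII.2 applies to both points, so $d_{l-t}(y',y'')\le r+2\tau\le2r$. The grid has the required size.

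***Convex cells*** ($\theta=1/2$). We proceed in five steps.

*Step 1: centers.* Let $G'$ be a maximal $r$-separated subset of $G_l$ for $d_l$. For $x\in G'$, consider the points $x+\Phi_0z$ with
$$|z_i|\le\frac r{3M}e^{-l\max\{\lambda_i,\beta\}}\qquad(i=1,\dots,n).$$
They satisfy $[L\Phi_0z]_l\le r/3$. By Lemma VII.2, they lie within $d_l$-distance $r/3+\tau<r/2$ of $x$. These parallelotopes are therefore disjoint. They lie in a fixed bounded set, and each has volume at least $cM^{-5n}e^{-lH(1/2)}$. Hence $|G'|\le Ce^{l(H(1/2)+5n\varepsilon)}$.

*Step 2: a decision tree.* For each $0\le j\le k\le l$, take a grid $\mathcal G_{k,j}$ of half-open cubes of side $re^{-\beta(k-j)}$. Give these grids independent uniform offsets. For $y\in\mathcal X$, define
$$u^k_0(y)=y,\qquad u^k_{j+1}(y)=f(z)+Df(z)\big(u^k_j(y)-z\big),$$
where $z$ is the center of the cube of $\mathcal G_{k,j}$ containing $u_j^k(y)$. This is a $k$-chain. Let $\iota_k(y)$ be the list of its $k+1$ cubes.

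All these chains stay in a fixed bounded set, so binary search finds each cube with $O(l)$ coordinate comparisons. Once the earlier cubes are known, $u^k_j(y)$ is affine in $y$. Thus $\iota_0(y),\dots,\iota_l(y)$ are computed, in this order, by a binary tree of affine tests of depth $O(l^3)$.

*Step 3: equal lists imply small diameter.* Let $x\in G'$, $y\in\mathcal T(x,t)$ and $k=l-t$. By Lemma VII.2, the chain $u^k(y)$ is within $2\tau$ of the true orbit of $y$, in the norm $[\cdot]_k$. If $\iota_k(y')=\iota_k(y)$, then $[u^k(y')-u^k(y)]_k\le r$, and so $[u^k(y')-\mathbf x]_k\le8lr$. By Lemma VII.2 again, the true orbit of $y'$ is within $2\tau$ of $u^k(y')$. The set of all such $y'$ therefore has $d_k$-diameter at most $r+4\tau\le2r$.

*Step 4: few lists occur.* Keep $x$, $t$ and $k=l-t$ fixed. The function $v\mapsto[Lv]_k$ is a norm on $\mathbb R^n$. By (6), $\mathcal T(x,t)$ is covered by $(1+12l^3)^n$ balls of radius $\tau$ in this norm.

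Let $y$ range over the part of $\mathcal T(x,t)$ in one such ball, with center $y_*$. For $j\le k'\le k$, Lemma VII.2 places $u^{k'}_j(y)$ in the cube with center $x_{t+j}+Df^j(x_t)(y_*-x_t)$ and side $4\tau e^{-\beta(k'-j)}$. This cube does not depend on the offsets. It meets, on average, $(1+4/l^2)^n$ cubes of $\mathcal G_{k',j}$. By independence, the expected number of values of $(\iota_0(y),\dots,\iota_k(y))$ is at most
$$(1+4/l^2)^{n(l+1)^2}\le e^{16n}.$$

*Step 5: pruning.* For each $x\in G'$, $t\le l$ and $y\in\mathcal T(x,t)$, mark the node at which the computation of $\iota_0(y),\dots,\iota_{l-t}(y)$ ends. By Step 4, some choice of offsets gives at most $l^C|G'|$ marked nodes.

Keep only the tests at strict ancestors of marked nodes. The pruned tree has $O(l^{C+3}|G'|)$ leaves, and they partition $\mathcal X$ into its intersections with convex polyhedra. A leaf containing $y\in\mathcal T(x,t)$ lies at or below the corresponding marked node, so all its points share $\iota_{l-t}(y)$. Step 3 now verifies the hypothesis of Lemma VII.1.

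***Measurable cells*** ($\theta=0$). Take $G'=G_l$. Let $y\in\mathcal T(x,t)$ and $k=l-t$. We first show that the closed $d_k$-ball of radius $r/2$ about $y$, taken in $\mathbb R^n$, has volume at least $cM^{-5n}e^{-lH(0)}$.

Write nearby orbits as $f^j(y)+\Phi_{t+j}w_j$, and put $\rho=r/(2M)$. Then $w_{j+1}=\Lambda w_j+g_j(w_j)$, with $g_j(0)=0$ and $\|Dg_j\|\le\kappa:=6\Gamma l/M$ on $\{|w|\le\rho\}$. Split $w=(w^+,w^-)$ according to whether $\lambda_i>0$ or $\lambda_i\le0$. For $|a|,|b|\le\rho/2$, consider the equations
$$w_j^-=\Lambda_-^jb+\sum_{i<j}\Lambda_-^{j-1-i}g_i^-(w_i),\qquad w_j^+=\Lambda_+^{j-k}a-\sum_{i=j}^{k-1}\Lambda_+^{j-1-i}g_i^+(w_i).$$
All matrix powers here have norm at most one, and $l\kappa\to0$. The right-hand sides therefore define a contraction of the set of sequences bounded by $\rho$. Its fixed point is an orbit with $w_0^-=b$ and $w_k^+=a$.

For fixed $b$, the map $w_0^+\mapsto w_k^+$, restricted to orbits bounded by $\rho$, thus covers a cube of side $\rho$. Its Jacobian is a minor of a product of $k$ matrices within $\kappa$ of $\Lambda$. Taking exterior powers bounds it by $(e^{H(0)}+C\kappa)^k\le2e^{lH(0)}$. Integrating over $b$ and using $|\det\Phi_t|\ge M^{-n}$ proves the volume bound.

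By packing, the compact set $\mathcal T_k=\bigcup_{x\in G_l}\mathcal T(x,l-k)$ is covered by $Ce^{l(H(0)+5n\varepsilon)}$ balls of $d_k$-radius $r$. Use them to partition $\mathcal T_k\setminus\bigcup_{k'>k}\mathcal T_{k'}$, for each $k\le l$, and put the rest of $\mathcal X$ in one cell. Since the metrics increase with $k$, Lemma VII.1 applies. ∎

### B. A general converse

We return to Euclidean norms. Let
$$B_l(x,\delta)=\Big\{y:\sum_{t<l}\|f^t(y)-x_t\|^2\le\delta l\Big\}.$$

**Lemma VII.3.** *For every $\eta>0$ and every sufficiently large $q$, there are $\delta,C>0$ with the following property. For all $x$, $l$ and $\sigma:I\to\mathbb R^n$ with $\|\sigma\|_q\le1$, the set $\sigma^{-1}B_l(x,\delta)$ is covered by the images of at most $Ce^{\eta l}$ maps $\psi:I\to I$ satisfying*
$$\|\psi\|_q\le1,\qquad\|f^l\circ\sigma\circ\psi\|_q\le1.$$

*Proof.* To *subdivide by $a\ge1$* means to precompose with at most $(2a)^n$ homotheties of $I$ into itself, of ratio $1/a$, whose images cover $I$. This divides $k$th derivatives by $a^k$.

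Let $L_0=\max\{1,\sup\|Df\|\}$. For an integer $m$ to be chosen, put $F=f^m$ and $a=2L_0^m$. By the chain rule, there is $\rho\in(0,1)$ such that $\|g\|_q\le\rho$ implies $\|F\circ g\|_q\le L_0^m\rho+C\rho^2\le a\rho$.

Call $\psi$ *$i$-adapted* if $\|\psi\|_q\le1$ and $\|F^i\sigma\psi\|_q\le\rho$. Subdividing the identity by $1/\rho$ gives $0$-adapted maps. Given an $i$-adapted $\psi$, put $g=F^{i+1}\sigma\psi-F^{i+1}(x)$. We have two ways to produce $(i+1)$-adapted maps.

(a) Subdivision by $a$ covers the whole image of $\psi$ with at most $(2a)^n$ such maps.

(b) The image of $\{\|g\|\le\rho\}$ is covered by $c_0a^{n/q}$ such maps. Here and below, $c_0,c_1,c_2$ depend only on $n$ and $q$. To see this, first subdivide by $a^{1/q}$, so that $\|D^qg\|\le\rho$. Let $p$ be the Taylor polynomial of $g$ of degree $q-1$ at the center of $I$. Then $g-p$ and its derivatives up to order $q$ are bounded by $c_1\rho$. Apply Theorem II.2 to the graph of $p/\rho$ over $\{u\in I:\|p(u)\|\le(c_1+1)\rho\}$. This covers $\{\|g\|\le\rho\}$ by at most $c_2$ maps $\phi$ with $\|\phi\|_q\le1$ and $\|p\circ\phi\|_q\le\rho$. Enlarging $c_2$, we have $\|g\circ\phi\|_q\le c_2\rho$ and $\|\psi\circ\phi\|_q\le c_2$. A subdivision by $c_2$ finishes the step.

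Let $k=\lfloor(l-1)/m\rfloor$. A point $y\in B_l(x,\delta)$ has $\|F^i(y)-F^i(x)\|>\rho$ for at most $\delta l/\rho^2$ indices $1\le i\le k$. For each of the at most $2^k$ possible sets of such indices, use (a) at those indices and (b) at the others. The total number of $k$-adapted maps is at most
$$C\,(2c_0a^{n/q})^{l/m}(2a)^{n\delta l/\rho^2}.$$
Choose $q$ with $(n/q)\log L_0<\eta/3$, then $m$ large, and then $\delta$ small. The count is then at most $Ce^{\eta l}$. The remaining $l-km\le m$ iterates require one more subdivision by a constant. ∎

Fix $K\ge2$ and a compact set $\mathcal S$ of $K$-jets. Call $J$ *$(l,\eta)$-admissible at $x$* if the $k$th derivative of $u\mapsto f^l(x+J(u))$ at $0$ has norm at most $e^{k\eta l}$, for $1\le k\le K$. Let $V_l(x,\eta)$ be the maximum of $|\det J_1|$ over admissible $J\in\mathcal S$, or zero if there is none.

Call $x$ *$(\mathcal S,H)$-rigid* if, for every rational $\eta>0$,
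$$V_l(x,\eta)\le e^{-l(H-5n\eta)}\quad\text{for all large }l.$$
By compactness of $\mathcal S$, the function $V_l$ is upper semicontinuous in $x$. For the systems $f_\Psi$, its value at $\Psi(x)$ is jointly upper semicontinuous in $(\Psi,x)$. Rigidity is therefore a Borel condition in both settings.

Let $U$ be a cube. We say that $\mathcal C$ has *$q$-charts on $U$ with jets in $\mathcal S$* if there is a constant $C$ with the following property. Every set $Z\cap U$, with $Z\in\mathcal C$, is covered up to a null set by the images of at most $C$ maps $\sigma:I\to\mathbb R^n$ whose $K$-jets all lie in $\mathcal S$ and which satisfy
$$\|\sigma\|_q\le1,\qquad\int_I|\det D\sigma|\le C\,\mathrm{vol}(Z\cap U).$$

**Proposition VII.4.** *Let $U\subseteq\mathcal X$ be a cube and $H\ge0$. Suppose that, for every $q\ge K$, the class $\mathcal C$ has $q$-charts on $U$ with jets in a compact set $\mathcal S_q$. Suppose also that a set $W\subseteq U$ with $\mu(W)>0$ consists of points that are $(\mathcal S_q,H)$-rigid for all $q$. Then $h(\mathcal C)\ge H$.*

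*Proof.* Fix a rational $\eta>0$. Choose $q>\max\{n,K\}$ such that Lemma VII.3 applies and $nH/q\le\eta/2$. Take $\delta$ from that lemma, and put $D=\delta\mu(W)/4$. With $V_l$ defined by $\mathcal S_q$, let
$$v_l=e^{-l(H-20n\eta)},\qquad W_l=\{x\in W:V_l(x,4\eta)\le v_l\}.$$
By rigidity, $\mu(W\setminus W_l)\to0$.

Consider a $\mathcal C$-abstraction with $N$ cells and expected distortion at most $D$. Call a cell *accurate* if it contains an initial point $x$ whose distortion is at most $\delta$. Every true trajectory starting in that cell belongs to $\Omega_A$, so the cell lies in $B_l(x,\delta)$. By Markov's inequality, the other cells have total mass at most $\mu(W)/4$. Absolute continuity of $\mu$ then gives
$$\sum_{Y\text{ accurate}}\mathrm{vol}(Y\cap W_l)\ge c.\tag{7}$$

Fix an accurate cell $Y\subseteq B_l(x,\delta)$ and a chart $\sigma$ of $Z_Y\cap U$. Take the maps $\psi$ of Lemma VII.3. The exceptional set
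$$\mathcal E=\bigcup_\psi\psi\big(\{|\det D\psi|<e^{-2\eta l}\}\big)$$
has volume at most $Ce^{-\eta l}$.

Every $u\in\sigma^{-1}(Y)\setminus\mathcal E$ has the form $\psi(w)$ with $|\det D\psi(w)|\ge e^{-2\eta l}$. Since $\|D\psi\|\le1$, this gives $\|D\psi(w)^{-1}\|\le e^{2\eta l}$. The $k$th derivative of the local inverse of $\psi$ at $u$ is then at most $Ce^{2(2k-1)\eta l}$. By the chain rule, the same bound holds for $f^l\sigma=(f^l\sigma\psi)\circ\psi^{-1}$. Thus the jet of $\sigma$ at $u$ is $(l,4\eta)$-admissible at $\sigma(u)$. If $\sigma(u)\in W_l$, it follows that $|\det D\sigma(u)|\le v_l$. Hence
$$\mathrm{vol}(\sigma(I)\cap Y\cap W_l)\le v_l+Ce^{-\eta l}\sup|\det D\sigma|.\tag{8}$$

The function $\varphi=\det D\sigma$ has bounded derivatives up to order $q-1$. Comparing it with a Taylor polynomial on subcubes of side $b\le1$ gives $\sup|\varphi|\le C(b^{-n}\|\varphi\|_{L^1}+b^{q-1})$. The choice $b=\|\varphi\|_{L^1}^{1/q}$ yields
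$$\sup|\det D\sigma|\le C\,\mathrm{vol}(Z_Y\cap U)^{1-n/q}.$$

Now sum (8) over charts and accurate cells. Since $\sum_Y\mathrm{vol}(Z_Y\cap U)\le C$, Hölder's inequality and (7) give
$$c\le CNv_l+Ce^{-\eta l}N^{n/q}.$$
If $N\le e^{Hl}$, the last term tends to zero. In either case, $N\ge ce^{l(H-20n\eta)}$. Let $\eta\downarrow0$. ∎

### C. The exact rates

We use the elementary inequality
$$\|AT\|\ge s_i(A)\,s_{n+1-i}(T).\tag{9}$$
By (1), $s_i(Df^l(x))=e^{\lambda_il+o(l)}$ at regular points. Since $\partial\mathcal X$ is null, almost all of $\mathcal X$ is covered by countably many rational cubes $U\subseteq\mathcal X$ of diameter at most $1/n$. A Borel set of positive $\mu$-measure meets one of them in positive measure.

**Proof of Theorem IV.2, part 2.** By part 1, only the lower bounds remain.

***Measurable cells.*** Take such a cube $U$ with $\mu(U)>0$, and let $\sigma$ be the homothety from $I$ onto its interior. Fix $\eta>0$. Let $W_l$ be the set of $y\in U$ with $\prod_i\max\{1,s_i(Df^l(y))\}\ge e^{l(H(0)-\eta)}$. Then $\mu(U\setminus W_l)\to0$, and (7) holds as before for small $D$.

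For a map $\psi$ of Lemma VII.3, the matrix $T=D(\sigma\psi)(w)$ satisfies $\|T\|\le1$ and $\|Df^l(y)T\|\le1$, where $y=\sigma\psi(w)$. If $y\in W_l$, then (9) gives $|\det T|\le e^{-l(H(0)-\eta)}$. Each accurate cell therefore meets $W_l$ in volume at most $Ce^{-l(H(0)-2\eta)}$. By (7), and since $\eta$ is arbitrary, $h(\mathrm{all})\ge H(0)$.

***Boxes.*** Take $K=2$. Boxes have affine charts with jets in the set $\mathcal S$ of diagonal linear maps of norm at most one. If $T\in\mathcal S$ is $(l,\eta)$-admissible at $x$, then
$$\|\alpha_0T\|=\|\alpha_lDf^l(x)T\|\le e^{(\eta-\lambda_1)l+o(l)}.$$
At an oblique point, every diagonal entry of $T$ obeys a bound of this form. So oblique points are $(\mathcal S,n\lambda_1)$-rigid, and Proposition VII.4 applies.

***Convex cells.*** Take $K=2$. By John's theorem, a convex subset of $U$ of positive volume lies in a rectangular parallelotope of comparable volume, with edges of length at most $n\,\mathrm{diam}\,U\le1$. This gives affine charts with jets in the set $\mathcal S$ of linear maps of norm at most one. We show that every curved point $x$ is $(\mathcal S,H(1/2))$-rigid.

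Let $T\in\mathcal S$ be invertible and $(l,\eta)$-admissible, and let $\mathcal O$ be the image of the unit ball under $T$. For $v,w\in\mathcal O$,
$$\|Df^l(x)v\|\le e^{\eta l},\qquad\|D^2f^l(x)[v,w]\|\le e^{2\eta l}.\tag{10}$$

Let $k=n-\dim E_x$, and let $\pi v$ consist of the first $k$ coordinates of $\Phi_0^{-1}v$. Its kernel is $E_x$. Since $\Phi_0^{-1}=\Lambda^{-l}\Phi_l^{-1}Df^l(x)$, the first inequality of (10) gives
$$\mathrm{vol}_k(\pi\mathcal O)\le\exp\Big(l\sum_{i\le k}(\eta-\lambda_i)+o(l)\Big).$$

By the chain rule and the identity $\alpha_{t+1}Df(x_t)=\alpha_t$, the form $Q^{(l)}=\alpha_lD^2f^l(x)|_{E_x}$ is the sum of the first $l$ terms of (2). Its determinant therefore converges to $\det Q_x\ne0$.

Write $\mathcal O\cap E_x$ as the image of the unit ball of $E_x$ under a linear map $T':E_x\to E_x$. By (10), the form $Q^{(l)}(T'\cdot,T'\cdot)$ has norm at most $e^{(2\eta-\lambda_1)l+o(l)}$. Its determinant is $(\det T')^2\det Q^{(l)}$. Hence
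$$\mathrm{vol}_{n-k}(\mathcal O\cap E_x)\le e^{(n-k)(\eta-\lambda_1/2)l+o(l)}.$$

Among parallel sections of an ellipsoid, the central one is largest. So
$$|\det T|\le C\,\mathrm{vol}_k(\pi\mathcal O)\,\mathrm{vol}_{n-k}(\mathcal O\cap E_x)\le e^{-l(H(1/2)-n\eta)+o(l)},$$
uniformly in $T$. This proves rigidity, and Proposition VII.4 applies. ∎

**Proof of Theorem IV.2, part 3.** Fix a regular $x$. For $f_\Psi$, the row vectors at $\Psi(x)$ are $\alpha_t^\Psi=\alpha_tD\Psi(x_t)^{-1}$. For almost every value of $D\Psi(x)$, all entries of $\alpha_0^\Psi$ are nonzero.

Differentiate $f_\Psi^l\circ\Psi=\Psi\circ f^l$ twice at $x$ along $v,w\in E_x$, apply $\alpha_l^\Psi$, and let $l\to\infty$. The term containing $D^2\Psi(x_l)$ tends to zero, as the terms of (2) do. We obtain
$$Q^\Psi_{\Psi(x)}\big(D\Psi(x)v,D\Psi(x)w\big)=Q_x(v,w)-\alpha_0^\Psi D^2\Psi(x)[v,w].$$
For fixed $D\Psi(x)$, the last term is a linear function of $D^2\Psi(x)$ onto the symmetric forms on $E_x$. The right-hand side is thus nondegenerate for almost every $D^2\Psi(x)$.

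Since $K\ge2$, the pair $(D\Psi(x),D^2\Psi(x))$ is a surjective linear function of the coefficients of $\Psi$. So, for almost every $\Psi$, the point $\Psi(x)$ is curved and oblique, and hence rigid in both senses used in part 2. Rigidity is Borel in $(\Psi,x)$. By Fubini's theorem, for almost every $\Psi$ it holds at almost every point. Proposition VII.4 and part 1 finish the proof. ∎

### D. Semialgebraic cells

**Proof of Theorem IV.3.** Put $p=P+n$ and $m_j=\binom{j+K-1}K$. Let $H$ be the middle expression in (3).

*Step 1: the jets of the cells form a small set.* Fix a rational cube $U$ and $q\ge K$. Apply Theorem II.2 to the family $Z_a\cap U$. The fibers of the resulting charts have a uniformly bounded number of isolated points. The area formula therefore gives $\int|\det D\sigma|\le C\,\mathrm{vol}(Z_a\cap U)$.

The $K$-jets of the charts depend semialgebraically on $(a,u)\in\mathbb R^P\times I$. The closure $\mathcal S$ of the set of these jets is compact and semialgebraic, of dimension at most $p$. It does not depend on $f$ or $\Psi$, and $\|J_1\|\le1$ on it.

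There are countably many pairs $(U,q)$. By Fubini's theorem and Proposition VII.4, it suffices to prove the following: for each regular $x$ and almost every $\Psi$, the point $\Psi(x)$ is $(\mathcal S,H)$-rigid for $f_\Psi$.

*Step 2: derivatives along a regular orbit.* Uniformly for $t\le l$ and $k\le K$,
$$\|D^kf^t(x)\|\le e^{k\lambda_1t+o(l)}.\tag{11}$$
For $k=1$, this follows from (1). For $k>1$, the chain rule writes $D^kf^{t+1}(x)$ as $Df(x_t)D^kf^t(x)$ plus a remainder. The remainder is bounded by products of lower derivatives of $f^t$ whose orders sum to $k$. Induction on $k$ and variation of constants prove (11), using $\|Df^j(x_t)\|\le e^{\lambda_1j+o(l)}$ for $t+j\le l$.

*Step 3: isolating the top-order coefficients.* Let $\Theta$ be the $K$-jet of $\Psi^{-1}$ at $\Psi(x)$. Inversion of jets is a diffeomorphism, so $\Psi\mapsto(\Psi(x),\Theta)$ is a diffeomorphism between open sets. It therefore suffices to exclude a null set of $\Theta$.

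Write $\Theta=\Theta_{<K}+B$, with $B$ homogeneous of degree $K$. Fix $\Theta_{<K}$, whose linear part $\Theta_1$ is invertible, and let $B$ range over a fixed ball. Put $A_l=Df^l(x)$. The degree-$K$ Taylor term of $u\mapsto f^l(x+\Theta(J(u)))$ is
$$\Pi_l(B,J)=A_l\,B\circ J_1+\Pi_l(0,J).$$
By (11), it is Lipschitz in $J\in\mathcal S$ with constant $e^{K\lambda_1l+o(l)}$, uniformly in $B$.

Fix a rational $\eta>0$. If $J$ is $(l,\eta)$-admissible for $f_\Psi$ at $\Psi(x)$, then composition with $\Psi^{-1}$ gives
$$\|A_l\Theta_1J_1\|\le Ce^{\eta l},\qquad\|\Pi_l(B,J)\|\le Ce^{K\eta l}.\tag{12}$$

*Step 4: a union bound.* Fix $j$, and put $\zeta=e^{-l(\theta_j\lambda_1-4\eta)}$. The set $\{J\in\mathcal S:s_j(J_1)\ge\zeta\}$ contains an $e^{-K\lambda_1l}$-net with at most $Ce^{pK\lambda_1l}$ points. Call $B$ *bad at $l$* if $\|\Pi_l(B,J)\|\le e^{(K+1)\eta l}$ for some net point $J$.

Give homogeneous polynomial maps the Euclidean norm of symmetric tensors, which is orthogonally invariant. Singular value decompositions of $A_l$ and $J_1$ diagonalize the linear map $B\mapsto A_l\,B\circ J_1$ in a monomial basis. Its singular values are
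$$s_i(A_l)\prod_ks_k(J_1)^{\nu_k},\qquad 1\le i\le n,\quad|\nu|=K.$$
Take $i=1$ and $\nu$ supported on $\{1,\dots,j\}$. At a net point, this gives $m_j$ singular values that are at least $e^{(\lambda_1-\eta)l}\zeta^K$. The set of bad $B$ therefore has measure at most
$$Ce^{pK\lambda_1l}\left(\frac{e^{(K+1)\eta l}}{e^{(\lambda_1-\eta)l}\zeta^K}\right)^{m_j}=Ce^{-(3K-2)m_j\eta l},$$
where we used $K\theta_j=1-Kp/m_j$. By the Borel–Cantelli lemma, almost every $B$ is bad for only finitely many $l$.

If an admissible $J\in\mathcal S$ had $s_j(J_1)\ge\zeta$, then (12) and the Lipschitz bound would make $B$ bad at $l$. So, for almost every $B$ and all large $l$, every admissible $J\in\mathcal S$ has $s_j(J_1)<\zeta$.

*Step 5: conclusion.* By (9) and (12), admissible jets also satisfy $s_j(J_1)\le e^{-l(\lambda_{n+1-j}-2\eta)}$. Moreover, $s_j(J_1)\le1$. Multiplying the best of the three bounds over $j$ gives
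$$|\det J_1|\le e^{-l(H-4n\eta)}.$$
Take the union of the exceptional sets over $j$, over rational $\eta$, and over a sequence of balls exhausting the space of $B$. Then integrate over $\Theta_{<K}$. This proves the rigidity required in Step 1, and hence the first inequality of (3).

For the second inequality, put $j_0=Kp^{1/K}$. Since $m_j\ge j^K/K!$ and $K\cdot K!\le K^K$, we have $\theta_j\ge\frac1K\big(1-(j_0/j)^K\big)$. Therefore
$$\sum_{j=1}^n\max\{\theta_j,0\}\ \ge\ \frac nK-\frac1K\int_0^\infty\min\{1,(j_0/u)^K\}\,du\ =\ \frac nK-\frac{j_0}{K-1}\ \ge\ \frac nK-2p^{1/K}.\qquad∎$$
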